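# Wasserstein distance versus leaked information: a short proof for Lipschitz densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair private bit decides from which of two distributions on $\mathbb R^k$ a published sample is drawn. The thesis "Wasserstein Generative Adversarial Privacy Networks" [1] shows that the leaked $f$-information tends to zero with the 1-Wasserstein distance, provided that the densities are uniformly Lipschitz, one of the two sequences of distributions is tight, and $f$ is finite at zero. We give a short, self-contained proof by using the difference of the two densities as its own test function. If one distribution is supported on a set of uniformly bounded measure, the same argument bounds the leakage by a constant times the square root of the distance. This removes an unproven assumption and a logarithm from the rate in [1].

## 1. Introduction

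### 1.1. Motivation

Suppose that a filter releases a distorted medical record and should hide whether the patient has a certain disease. Its output follows one distribution for patients who have the disease and another for those who do not. The filter is private when these two distributions are hard to tell apart.

Generative adversarial privacy [2] trains such a filter against an adversary who tries to guess the secret. In the variant proposed in [1], the adversary estimates the 1-Wasserstein distance between the two output distributions instead. A small distance does not by itself protect the secret. Two finely interlocking combs are very close in this distance, yet one sample reveals which comb was used.

The main theorem of [1] says that Lipschitz densities and tightness rule this out. Our aim is to prove that theorem as directly as possible.

### 1.2. Earlier work

The proof in [1, Appendix B] uses seven lemmas. It first compares the masses that the two distributions give to small cubes, by tracking the mass transported across their faces. It then constructs sets of high probability on which both densities are bounded below and their ratio is close to one.

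A separate argument [1, Appendix C] gives a rate of convergence. It passes through an $L_2$ estimate for the difference of the densities, which is derived from an assumption on transport plans that is left unproven there.

#### 1.2.1. Compactness and smoothing

We know of no other proof written for this particular theorem, but there are two established ways to pass from weak to strong closeness of densities.

The first uses equicontinuity, as in the converses to Scheffé's theorem of Boos [3] and Sweeting [4]. Those results concern convergence to a fixed limit, whereas in [1] both distributions may keep moving.

The second is to convolve with a kernel and optimise its width. Bogachev, Kosov and Zelenov [5, Theorem 3.2] use this method to bound total variation by a power of the Wasserstein distance for Nikol'skii–Besov densities. Chae and Walker [6] give related bounds for smooth densities. Adapting the smoothing method is the shortest route to the theorem that we know from the literature, and we compare it with ours in Section 3.1.

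#### 1.2.2. Borrowed ideas

Our key step is an instance of the familiar device of bounding $\int h^2$ by a norm of $h$ times the dual norm, here through the easy half of Kantorovich–Rubinstein duality. We claim only its use to shorten this proof.

The bound on $f$-information by total variation in Lemma A.2 is known. It is due to Lin [7] for mutual information, and it follows from Binette [8, Theorem 1] in general. Three smaller ideas already occur in [1]: a Lipschitz function that is large at a point is large nearby (Lemma B.2 there), an $L_2$ bound gives an $L_1$ bound on a set of finite measure (Lemma C.2), and $f$ lies below its chords (Lemma C.5). We prove everything that we use.

### 1.3. Our contributions

- We prove both parts of the main theorem of [1], with no additional hypotheses, from two lemmas of a few lines each. The proof needs no subdivision into cubes, lower bound on the densities, smoothing kernel or subsequence.
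- For Lipschitz densities, one of which is supported on a set of finite measure, we prove an explicit square-root bound on the leakage. It implies the conditional rate of [1].
- We show that the square root cannot be improved, unless $f$ is affine on $[0,2]$, in which case the leakage is always zero.

#### 1.3.1. Structure of this paper

Section 2 fixes the definitions and states the results, and Section 3 discusses the argument. Appendix A contains the complete proof of the main theorem. Appendix B derives the rate, and Appendix C gives the counterexample to any faster rate.

## 2. Wasserstein distance and leaked information

Throughout, $A$ and $B$ are random variables on $\mathbb R^k$ with probability densities $a$ and $b$. We write $\lambda^k$ for Lebesgue measure, $\omega_k$ for the volume of the Euclidean unit ball, and $u_+=\max(u,0)$. Integrals are with respect to $\lambda^k$, and Lipschitz constants $L$ are positive.

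### 2.1. The 1-Wasserstein distance

A coupling of $A$ and $B$ is a pair $(X,Y)$ in which $X$ is distributed as $A$ and $Y$ as $B$. The 1-Wasserstein distance is

$$d_W(A,B)=\inf_{(X,Y)}\mathbb E\|X-Y\|,$$

where the infimum runs over all couplings. We use only this definition. In particular, we need neither an optimal coupling nor finite moments of $A$ and $B$.

### 2.2. Intermezzo: $f$-information

Let $f:(0,\infty)\to\mathbb R$ be convex, with

$$f(1)=0,\qquad f(0):=\lim_{t\downarrow0}f(t)<\infty. \tag{2.1}$$

The extended function is real-valued and convex on $[0,\infty)$. We put

$$C_f=\tfrac12\bigl(f(0)+f(2)\bigr)\ge0.$$

Let the private bit $V\sim\mathrm{Bernoulli}(\frac12)$ be independent of $(A,B)$, and let $Z=VA+(1-V)B$ be published. The $f$-information between $Z$ and $V$ is the $f$-divergence of their joint distribution from the product of their marginals.

The joint density is $a/2$ on $\{V=1\}$ and $b/2$ on $\{V=0\}$. The product density is $(a+b)/4$ on both. The $f$-information is therefore

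$$I^f(A,B)=\int_{\{a+b>0\}}\frac{a+b}{4}\left[f\Bigl(\frac{2a}{a+b}\Bigr)+f\Bigl(\frac{2b}{a+b}\Bigr)\right]. \tag{2.2}$$

For $f(t)=t\ln t$ this is the mutual information, and $C_f=\ln2$.

### 2.3. Main results

Consider sequences $(A_n)$ and $(B_n)$, with densities $a_n$ and $b_n$, such that:

- all $a_n$ and $b_n$ are $L$-Lipschitz for a single constant $L$;
- at least one of the two sequences is tight, which for $(A_n)$ means that for each $\varepsilon>0$ some compact set $K$ has $\mathbb P(A_n\notin K)\le\varepsilon$ for all $n$;
- $d_W(A_n,B_n)\to0$.

The main theorem of [1] states that then $I^f(A_n,B_n)\to0$ for every convex $f$ satisfying (2.1). It is formulated there in two parts, whose numbering we keep.

**Theorem 1.** *If $a_n$ and $b_n$ are $L$-Lipschitz for all $n$, then*

$$\|a_n-b_n\|_\infty^{\,k+2}\le\frac{2(4L)^{k+1}}{\omega_k}\,d_W(A_n,B_n).$$

*In particular, $d_W(A_n,B_n)\to0$ implies $\|a_n-b_n\|_\infty\to0$.*

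**Theorem 2.** *Let $f$ be convex and satisfy (2.1). If $\|a_n-b_n\|_\infty\to0$ and at least one of $(A_n)$ and $(B_n)$ is tight, then $I^f(A_n,B_n)\to0$.*

Both are proved in Appendix A. The explicit inequality in Theorem 1 is not in [1]. The version of Theorem 2 in [1] also asks for continuous densities, which we do not need.

The same two lemmas give the main theorem in a single inequality.

**Proposition 3.** *Let $f$ be convex and satisfy (2.1). Suppose that $a$ and $b$ are $L$-Lipschitz and that $d_W(A,B)<\infty$. Then, for every measurable $K\subset\mathbb R^k$ of finite measure,*

$$I^f(A,B)\le C_f\Bigl(\sqrt{2L\,\lambda^k(K)\,d_W(A,B)}+\mathbb P(A\notin K)\Bigr).$$

**Corollary 4.** *If, in addition, $a$ vanishes outside $K$, then*

$$I^f(A,B)\le C_f\sqrt{2L\,\lambda^k(K)\,d_W(A,B)}.$$

For comparison, [1, Proposition 3] obtains a bound $c_1\sqrt{d_W}\,(c_2-\ln d_W)$. It requires both densities to vanish outside $K$, the distance to be small, and the unproven Assumption C.1 of [1] to hold. Appendix B recovers that bound without the assumption.

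## 3. Discussion

### 3.1. Testing versus smoothing

Write $h=a-b$. The Wasserstein distance controls $\int\varphi h$ for Lipschitz test functions $\varphi$, so the task is to choose $\varphi$.

The smoothing method takes translates of a kernel $\rho_r$ of width $r$. One must choose the kernel, estimate its Lipschitz constant to control $h*\rho_r$, estimate the error $h-h*\rho_r$, and balance the two bounds in $r$. Doing this in the supremum norm gives Theorem 1. Doing it in $L_1(K)$ gives a square-root rate.

Here $h$ is itself Lipschitz, so we can take $\varphi=h$. These four steps are then replaced by the single line

$$\int h^2=\mathbb E\bigl[h(X)-h(Y)\bigr]\le2L\,\mathbb E\|X-Y\|.$$

This inequality has no parameter to tune and no constant depending on the dimension. Theorem 1 follows by restricting the integral to a ball, and the rate follows by Cauchy–Schwarz. The main theorem can even be read off from Proposition 3 without passing through uniform convergence.

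### 3.2. Theory versus practice

In the language of [1], the function $h/(2L)$ is an admissible critic. It need not be the optimal critic, but its score $\int h^2/(2L)$ already controls the leakage.

The guarantee is still of limited practical use when $L\lambda^k(K)$ is large, as may happen in high dimension. It also requires an upper bound on $d_W$, whereas the score of a trained critic only bounds $d_W$ from below.

## A. Proof of continuity

**Lemma A.1.** *If $a$ and $b$ are $L$-Lipschitz, then $\int(a-b)^2\le2L\,d_W(A,B)$.*

*Proof.* The function $h=a-b$ is $2L$-Lipschitz. For any $x$, we thus have $|h|\ge|h(x)|/2$ on the ball of radius $|h(x)|/(4L)$ around $x$. Hence

$$\int|h|^p\ge\frac{\omega_k}{2^p(4L)^k}\,|h(x)|^{k+p}\qquad(p=1,2). \tag{A.1}$$

Since $\int|h|\le2$, the case $p=1$ shows that $h$ is bounded. For every coupling $(X,Y)$ of $A$ and $B$, we may therefore write

$$\int h^2=\int ha-\int hb=\mathbb E\bigl[h(X)-h(Y)\bigr]\le2L\,\mathbb E\|X-Y\|.$$

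Take the infimum over couplings. ∎

*Proof of Theorem 1.* Apply (A.1) with $p=2$ to $h=a_n-b_n$, and bound its left-hand side by Lemma A.1. For every $x$, this gives

$$|a_n(x)-b_n(x)|^{k+2}\le\frac{4(4L)^k}{\omega_k}\cdot2L\,d_W(A_n,B_n).\qquad∎$$

The next lemma holds for arbitrary densities.

**Lemma A.2.** *Let $f$ be convex and satisfy (2.1). For every measurable $K\subset\mathbb R^k$,*

$$0\le I^f(A,B)\le C_f\Bigl(\int_K|a-b|+\mathbb P(A\notin K)\Bigr).$$

*Proof.* The two arguments of $f$ in (2.2) are $1-t$ and $1+t$ in some order, where $t=|a-b|/(a+b)\in[0,1]$. Convexity and $f(1)=0$ give

$$0\le f(1-t)+f(1+t)\le tf(0)+tf(2)=2C_f\,t. \tag{A.2}$$

Multiply by $(a+b)/4$ and integrate. Since $\int(a-b)=0$, we get

$$0\le I^f(A,B)\le\frac{C_f}{2}\int|a-b|=C_f\int(a-b)_+.$$

Finally, bound $(a-b)_+$ by $|a-b|$ on $K$ and by $a$ outside $K$. ∎

*Proof of Theorem 2.* Formula (2.2) is symmetric in $a$ and $b$, so we may assume that $(A_n)$ is tight. Given $\varepsilon>0$, choose a compact set $K$ with $\mathbb P(A_n\notin K)\le\varepsilon$ for all $n$. By Lemma A.2,

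$$0\le I^f(A_n,B_n)\le C_f\bigl(\lambda^k(K)\,\|a_n-b_n\|_\infty+\varepsilon\bigr).$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## B. Proof of rate of convergence

*Proof of Proposition 3 and Corollary 4.* By the Cauchy–Schwarz inequality and Lemma A.1,

$$\int_K|a-b|\le\Bigl(\lambda^k(K)\int(a-b)^2\Bigr)^{1/2}\le\sqrt{2L\,\lambda^k(K)\,d_W(A,B)}.$$

Inserting this in Lemma A.2 proves the proposition. The corollary is the case $\mathbb P(A\notin K)=0$. ∎

To recover [1, Proposition 3], take

$$c_1=C_f\sqrt{2L\lambda^k(K)},\qquad c_2=1-\ln\bigl(8L^2\lambda^k(K)\bigr).$$

That proposition assumes $d_W\le1/(8L^2\lambda^k(K))$. In this range $c_2-\ln d_W\ge1$, so Corollary 4 gives $I^f\le c_1\sqrt{d_W}\,(c_2-\ln d_W)$ whenever $d_W>0$. If $d_W=0$, it gives $I^f=0$.

## C. A counterexample to any faster rate

We rescale the oscillating examples of [1, Section 3.4.1 and Appendix D] so that they become uniformly Lipschitz on a fixed compact set. Assume that $f$ is not affine on $[0,2]$, which by convexity is equivalent to $C_f>0$.

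First let $k=1$. For integers $n\ge1$, define the probability densities

$$q(x)=(1-|x-2|)_+,\qquad u_n(x)=\pi\,(\sin2\pi nx)_+\,\mathbf 1_{[0,1]}(x),\qquad v_n(x)=u_n\bigl(x-\tfrac1{2n}\bigr),$$

and set

$$a_n=\bigl(1-\tfrac1n\bigr)q+\tfrac1nu_n,\qquad b_n=\bigl(1-\tfrac1n\bigr)q+\tfrac1nv_n.$$

These densities are $(1+2\pi^2)$-Lipschitz and vanish outside $[0,3]$. Moving the mass $u_n/n$ to the right by $1/(2n)$ turns $a_n$ into $b_n$, so

$$d_W(A_n,B_n)\le\frac1{2n^2}.$$

At each point of $[0,1]$ at most one of $a_n$ and $b_n$ is positive, and outside $[0,1]$ they agree. The ratio $t$ in (A.2) thus takes only the values $0$ and $1$, at which the upper bound in (A.2) is an equality. Consequently,

$$I^f(A_n,B_n)=C_f\int(a_n-b_n)_+=\frac{C_f}{n}\ge C_f\sqrt{2\,d_W(A_n,B_n)}.$$

For $k>1$, multiply both densities by $q(x_2)\cdots q(x_k)$. The products are uniformly Lipschitz and vanish outside $[0,3]^k$. The leakage and the cost of the transport plan above are unchanged.

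In every dimension there are therefore fixed $L$ and $K$ for which the bound in Corollary 4 cannot be replaced by one of order $o(\sqrt{d_W})$.
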